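# Short Proofs for Regression with Multilayered Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Estrada, Huynh, Jacho-Chávez and Sánchez-Aragón (2026) show that a linear-in-means model on an endogenous network is identified when a second, exogenous network is observed. This note proves their theorem with one matrix multiplication and a triangular linear system. The proof needs no matrix inverse, power series or case distinction, and it uses only part of the original hypotheses. The same multiplication gives a short, self-contained proof of their second theorem, the asymptotic normality of the Generalized Three-Stage Least Squares (G3SLS) estimator. The key there is that the assumptions force the first-stage estimation error to cancel exactly.

*Keywords:* Identification; Instrumental Variables; Linear-in-Means Models; Multiplex Networks

*JEL code:* C21, C26, C31

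## 1 Introduction

The linear-in-means model explains the outcomes $y\in\mathbb R^n$ of $n$ units by their covariates $X=[x_1,\dots,x_k]\in\mathbb R^{n\times k}$ and by the outcomes and covariates of their neighbors:

$$y=\alpha\iota+\beta Wy+WX\delta+X\gamma+v. \tag{1.1}$$

Here $\iota$ is a vector of ones and $W$ is an adjacency matrix. If $W$ is correlated with the error $v$, instruments such as $W^2X$ are invalid. Estrada et al. (2026), henceforth EHJS, therefore use a second network $W_0$ that is exogenous. Their main result, Theorem 1, identifies $(\alpha,\beta,\gamma,\delta)$ when $I$, $W_0$ and $W_0^2$ are linearly independent. Their Theorem 2 gives the limiting distribution of the G3SLS estimator. Both are reproved here.

The identification proof of EHJS follows that of Bramoullé, Djebbari and Fortin (2009, Proposition 1), who treat the case $W=W_0$. Both proofs solve for $y$, equate two reduced forms, clear the inverses, and resolve the resulting bilinear equations by cases and a proportionality argument. The proof given here never solves for $y$, and its equations are linear in the difference of the two parameter vectors. It thus removes these steps from the classical case as well.

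The starting point, that identification amounts to the absence of collinearity among expected regressors, is well known. It appears in Bramoullé, Djebbari and Fortin (2009, Appendix B), Hayes and Levin (2024), and Houndetoungan, Kouame and Vlassopoulos (2024), and Martellosio (2022) studies identification from first moments in general. With two networks, Chan et al. (2024) identify the model from a rank assumption, whose primitive conditions involve powers of $W$ as well as of $W_0$. What this note adds is a direct check of non-collinearity under the hypotheses of EHJS.

On the estimation side, the instruments come from Kelejian and Prucha (1998) and Lee (2003). That estimating the optimal instrument leaves the limit unchanged is Lee's result for a single network, and the resolvent identity used below is a standard tool for it. The new ingredient is the exact cancellation of the first stage.

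Section 2 fixes notation. Sections 3 and 4 state the two theorems, including the conventions that EHJS use implicitly and the misprints that must be corrected. Section 5 concludes. Appendix A contains both proofs, and Appendix B lists the asymptotic conditions. Appendix C gives a counterexample that the proofs do not use.

## 2 Background

The data are $(y,X,W,W_0)$, where the two networks share the same nodes. Write $E_0$ for expectation given $(X,W_0)$. All expectations that appear are assumed to exist. Put

$$S=[y,X],\qquad \theta=(\beta,\delta^\top)^\top,\qquad \psi=(\alpha,\gamma^\top,\theta^\top)^\top,$$

$$D=[\iota,X,WS],\qquad D_0=[\iota,X,W_0S],$$

so that (1.1) reads $y=D\psi+v$. The parameter $\psi$ is *identified* if no other value is compatible with the assumptions and the distribution of the data.

EHJS take for granted that the reduced-form coefficients, those of $E_0y$ as an affine function of $X$, can be recovered. This is a premise about variation in $X$ (see Martellosio 2022, Section 3.3.1), and it is maintained here in the following form.

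> **(V)** Given $W_0$, an affine function of $X$ that vanishes almost surely vanishes identically.

Identification may instead be defined as injectivity of the map from $\psi$ to the reduced form, which is the property that EHJS verify. The proof below covers that definition too, and then (V) is not needed.

## 3 The Model

The assumptions are those of EHJS. The second is split into parts to show which are used.

**Assumption 1.** $E_0v=0$.

**Assumption 2.** $WS=W_0S\Pi+U$ for a constant $(k+1)\times(k+1)$ matrix $\Pi$. Writing $\Pi\theta=(\rho,\tau_1,\dots,\tau_k)^\top$, the following hold.

- (a) $\Pi$ has full rank and $E_0U=0$.
- (b) $E[U\mid W_0y,X,W_0]=0$.
- (c) $E[S^\top w_{0;i}w_{0;i}^\top S]$ is positive definite and $\rho<1/\lambda_{\max}$, where $w_{0;i}^\top$ is row $i$ of $W_0$ and $\lambda_{\max}$ is the largest eigenvalue of $W_0$.

Define

$$\Gamma=\operatorname{diag}(I_{k+1},\Pi),\qquad A=I-\rho W_0,\qquad b=\alpha\iota+X\gamma+W_0X\tau,\qquad e=U\theta+v.$$

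Substituting for $WS$ in (1.1) gives

$$y=D_0\Gamma\psi+e,\qquad\text{that is,}\qquad Ay=b+e. \tag{3.1}$$

Hence $m=E_0y$ satisfies $Am=b$. Note also that $A$ commutes with $W_0$.

**Theorem 1.** *Let Assumptions 1 and 2(a) hold, and let $\gamma_j\rho+\tau_j\neq0$ for at least one $j$. If $I$, $W_0$ and $W_0^2$ are linearly independent, then $\alpha$, $\beta$, $\gamma$ and $\delta$ are identified.*

This contains Theorem 1 of EHJS, which also assumes 2(b) and 2(c) and requires the non-cancellation condition for every $j$. The networks may be directed and weighted, and $A$ may be singular.

### 3.1 Identification Failure

Two examples with $k=1$, $W=W_0$, $\Pi=I$ and $U=0$ explain how the original statement has been read.

First, some variation in $X$ is necessary. If $X=\iota$, the parameters $\alpha$ and $\gamma$ enter (1.1) only through their sum.

Second, $\gamma_j\rho+\tau_j$ is the coefficient in equation (3.8) of EHJS, to which they say their condition refers. It is also the expression they give for $k=1$ after their (3.9). The expanded formula in their theorem has misplaced indices, and for $k=1$ it reads $(\gamma+1)\rho\neq0$. That inequality is not sufficient. It holds for $\alpha=0$, $\gamma=1$ and small $\beta=-\delta\neq0$. But then $m=x_1$, so every such choice of $\beta$ satisfies Assumption 1 for the same data.

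## 4 Generalized Three-Stage Least Squares Estimation

In this section $W_0$ is undirected, as in the model of EHJS: it is symmetric, or is the row normalization of a symmetric matrix. Thus row $i$ of $W_0$ vanishes exactly when column $i$ does, and node $i$ is then called *isolated*. The estimator has three steps.

**Step One.** Regress $WS$ on $W_0S$ by least squares:

$$\widehat\Pi=(S^\top W_0^\top W_0S)^{-1}S^\top W_0^\top WS,\qquad \widehat\Gamma=\operatorname{diag}(I_{k+1},\widehat\Pi).$$

EHJS write this formula for symmetric $W_0$. Let $M$ be the orthogonal projection onto the orthogonal complement of the columns of $W_0S$.

**Step Two.** Regress $y$ on $D_0$ by two-stage least squares with instruments $Z=[\iota,X,W_0^2X,W_0X]$. This gives an estimate $\widehat\psi^*=(\widehat\alpha,\widehat\gamma^\top,\widehat\rho,\widehat\tau^\top)^\top$ of $\Gamma\psi$.

**Step Three.** Define $\widehat m$ by

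$$(I-\widehat\rho W_0)\widehat m=\widehat\alpha\iota+X\widehat\gamma+W_0X\widehat\tau. \tag{4.1}$$

EHJS pass through $\widehat\theta=\widehat\Pi^{-1}(\widehat\rho,\widehat\tau^\top)^\top$ and multiply back by $\widehat\Pi$, which gives the same vector. Estimate the optimal instruments $Z^*=[\iota,X,W_0m,W_0X]$ by $\widehat Z^*=[\iota,X,W_0\widehat m,W_0X]$, and set

$$\widehat\psi_{\rm G3SLS}=(\widehat\Gamma^\top\widehat Z^{*\top}D_0\widehat\Gamma)^{-1}\widehat\Gamma^\top\widehat Z^{*\top}y. \tag{4.2}$$

EHJS use the eigenvalue bound in Assumption 2(c) as a stability condition. They expand $A^{-1}$ in a geometric series and treat the resulting outcomes as bounded uniformly in $n$. Here the bound is read as follows.

> **(S)** $A^{-1}$ exists and is bounded uniformly in $n$, either in the maximum row sum norm or, if $W_0$ is symmetric, in the spectral norm.

For row-normalized $W_0$, (S) follows from $|\rho|<1$, which EHJS assume in proving their Lemma C.4. For symmetric $W_0$ it follows from $\sup_n|\rho|\lambda_{\max}<1$. Some such reading is necessary: Appendix C shows that the theorem is false if the eigenvalue bound holds only for each $n$ separately.

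**Theorem 2.** *Let Assumptions 1 and 2, with (S), and Conditions B1–B8 hold. Then $\widehat\psi_{\rm G3SLS}$ is consistent, and*

$$\sqrt n\,(\widehat\psi_{\rm G3SLS}-\psi)\xrightarrow{d}N\big(0,\ (\Gamma^\top Q\Gamma)^{-1}\,\Omega\,(\Gamma^\top Q^\top\Gamma)^{-1}\big).$$

*Here $Q=\operatorname{plim}n^{-1}Z^{*\top}D_0$ and $\Omega=\lim n^{-1}\sum_i\widetilde z_i\widetilde z_i^\top E_0[e_i^{*2}]$, where $\widetilde z_i^\top$ is row $i$ of $Z^*\Gamma$ and $e^*=MU\theta+v$.*

As in EHJS, the limit defining $\Omega$ is presumed to exist. They print the last factor of the variance with $\Gamma$ and $\Gamma^\top$ interchanged, but their variance estimator has the form given here.

## 5 Discussion

Both proofs work by applying $A=I-\rho W_0$ to an equation. In Theorem 1 this removes the only regressor that is not an explicit function of $X$. In Theorem 2 it shows that $(U\theta)_i=0$ at every non-isolated node, and it reduces the error in the estimated instrument to one linear equation. These steps replace the four auxiliary lemmas of EHJS and their term-by-term treatment of an infinite series.

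The vanishing of $U\theta$ at non-isolated nodes follows from the original assumptions. It justifies treating the $e_i^*$ as independent and centered, as EHJS do, even though $M$ depends on $y$. It also shows that Assumption 2(b), combined with the independence conditions, is very restrictive. Theorem 1 as proved here uses neither.

## Appendix A: Proofs of Main Results

**Proof of Theorem 1.** Suppose that $\psi'$ also satisfies $E_0[y-D\psi']=0$. Since $E_0D=E_0[D_0]\Gamma$, the vector $(a,g^\top,r,t^\top)^\top=\Gamma(\psi'-\psi)$ satisfies

$$a\iota+Xg+rW_0m+W_0Xt=0. \tag{A.1}$$

Multiply by $A$ and use $Am=b$:

$$A(a\iota+Xg+W_0Xt)+rW_0(\alpha\iota+X\gamma+W_0X\tau)=0.$$

The left side is affine in $X$, so by (V) the matrix multiplying each $x_j$ is zero:

$$g_jI+(t_j+r\gamma_j-\rho g_j)W_0+(r\tau_j-\rho t_j)W_0^2=0.$$

Linear independence gives, in turn, $g_j=0$, $t_j=-r\gamma_j$ and $r(\gamma_j\rho+\tau_j)=0$ for every $j$. Hence $r=0$ and $g=t=0$, and (A.1) gives $a=0$. Since $\Gamma$ has full rank, $\psi'=\psi$. ∎

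For the alternative definition in Section 2, suppose that $\psi$ and $\psi'$ have the same reduced form $m$. Then $m=[\iota,X,W_0m,W_0X]\Gamma\psi$ for every $X$, and likewise with $\psi'$. Subtracting gives (A.1) for every $X$, and the proof applies without (V).

**Proof of Theorem 2.** Throughout, $X$ and $W_0$ are held fixed, and $\|z\|_n=(z^\top z/n)^{1/2}$. Suppose that $\xi$ has independent, centered, uniformly bounded entries, and that $z$ is independent of $\xi$ with $\|z\|_n=O_p(1)$. Then

$$n^{-1}z^\top\xi=O_p(n^{-1/2}), \tag{A.2}$$

because the second moment given $z$ is at most $C\|z\|_n^2/n$. By B2, B3, B6 and B7, $\xi$ may be $e$ or any column of $U$.

*The first stage cancels.* Let $\varepsilon=U\theta$. Assumption 2(b) gives $E_0[\varepsilon_iW_0y]=0$. Multiply by $A$, and use (3.1) and independence:

$$0=W_0E_0[\varepsilon_i(b+\varepsilon+v)]=E_0[\varepsilon_i^2]\cdot(\text{column } i\text{ of }W_0).$$

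So $\varepsilon_i=0$ almost surely unless $i$ is isolated, and therefore $W_0\varepsilon=W_0^\top\varepsilon=0$. Since $\widehat\Pi-\Pi=(S^\top W_0^\top W_0S)^{-1}S^\top W_0^\top U$, it follows that

$$\widehat\Gamma\psi=\Gamma\psi\qquad\text{and}\qquad e^*=e. \tag{A.3}$$

Moreover $W_0y=A^{-1}W_0(b+v)$, so $W_0S$ is independent of $U$. Then B4 and (A.2) give $\widehat\Gamma\xrightarrow{p}\Gamma$.

*The instrument error is negligible.* The entries of $Z$ are bounded, so (3.1), B5 and (A.2) give $\Delta:=\widehat\psi^*-\Gamma\psi=O_p(n^{-1/2})$.

Let $\|\cdot\|$ be the maximum norm in the first case of (S), and $\|\cdot\|_n$ in the second. In both cases $\|\cdot\|_n\le\|\cdot\|$, the operator $H=A^{-1}W_0$ is uniformly bounded, and so are the columns of $Z^*$, because $W_0m=Hb$. In particular, $I-\widehat\rho W_0=A(I-(\widehat\rho-\rho)H)$ is invertible with probability tending to one.

The matrices $\widehat Z^*$ and $Z^*$ differ in one column only, by $h=W_0(\widehat m-m)$. Subtracting $Am=b$ from (4.1) gives $A(\widehat m-m)=Z^*\Delta+(\widehat\rho-\rho)h$, and hence

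$$h=HZ^*\Delta+(\widehat\rho-\rho)Hh.$$

Taking norms shows that $\|h\|=O_p(n^{-1/2})$, so the last term has norm $O_p(n^{-1})$. By B2 and B4, the columns of $D_0$ are $O_p(1)$ in $\|\cdot\|_n$. The Cauchy–Schwarz inequality and (A.2) now give

$$n^{-1}h^\top D_0=o_p(1),\qquad n^{-1}h^\top e=\Delta^\top n^{-1}(HZ^*)^\top e+O_p(n^{-1})=O_p(n^{-1}). \tag{A.4}$$

*The limit.* By (3.1) and (A.3), $y=D_0\widehat\Gamma\psi+e$. Insert this in (4.2), and use (A.2), (A.4) and B8:

$$\sqrt n\,(\widehat\psi_{\rm G3SLS}-\psi)=(\Gamma^\top Q\Gamma)^{-1}\sum_{i=1}^n n^{-1/2}\,\widetilde z_ie_i+o_p(1).$$

The summands are independent and centered, and by (A.3) the sum of their covariance matrices tends to $\Omega$. By the Lindeberg–Feller theorem, such a sum converges to $N(0,\Omega)$ if the summands are bounded by a constant that tends to zero (van der Vaart 1998, Proposition 2.27). All columns of $Z^*$ other than $Hb$ have bounded entries, so it remains to check that $\max_i|(Hb)_i|=o(\sqrt n)$.

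In the first case of (S), this maximum is bounded. In the second, the eigenvalues of all the matrices $W_0$ lie in one compact set on which $s\mapsto s/(1-\rho s)$ is continuous. Given $\eta>0$, choose a polynomial $p$ within $\eta$ of this function on that set. Then $H-p(W_0)$ has spectral norm at most $\eta$, and $p(W_0)b$ has bounded entries by B1 and B2. Thus $\max_i|(Hb)_i|\le C_p+\eta\sqrt n\,\|b\|_n$, which suffices because $\eta$ is arbitrary. This proves the stated limit, and consistency follows from it. ∎

## Appendix B: Asymptotic Theory–Conditions

These are the eight conditions in Appendix B of EHJS, in the same order, without their additional restrictions on average variances and covariances. As there, the analysis is conditional on $(X,W_0)$. Bounds are uniform in $n$. Limits are finite, non-random, and taken in probability.

- **B1.** The absolute row and column sums of $W_0$ are bounded.
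- **B2.** The entries of $X$ and $v$ are bounded.
- **B3.** The rows of $U$ are independent, centered and bounded. Entries within a row may be dependent.
- **B4.** $n^{-1}S^\top W_0^\top W_0S$ has a nonsingular limit.
- **B5.** $n^{-1}Z^\top Z$ and $n^{-1}Z^\top D_0$ have limits of full column rank.
- **B6.** The entries of $v$ are independent and centered.
- **B7.** $U$ and $v$ are independent.
- **B8.** $n^{-1}Z^{*\top}D_0$ has a nonsingular limit $Q$.

## Appendix C: Auxiliary Results

**Proposition C.1.** *Theorem 2 is false if (S) is replaced by the requirement that $|\rho|\lambda_{\max}<1$ for each $n$.*

**Proof.** Take $k=1$, $\alpha=0$, $\gamma=\delta=1$, $\beta=1/2$ and $\Pi=I$, so that $\rho=1/2$. Let $n\ge40$ be a multiple of 20, and assign the nodes at random to ordered blocks of five. In each block, $W_0$ joins nodes 1 and 2 with weight 1, leaves node 3 isolated, and joins nodes 4 and 5 with weight $w_n=2-1/n$. Then $|\rho|\lambda_{\max}<1$.

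Let the covariate $x$ take the four block values $\pm(1,0,0,0,0)$ and $\pm(0,0,1,0,0)$ equally often. Using independent fair signs, let $v_i=\pm1/2$ on nodes 1–3, let $v_i=0$ on nodes 4–5, and let each row of $U$ be $\pm(2,-1)$. Then $U\theta=0$.

Put $y=A^{-1}(x+W_0x+v)$, and let $W$ solve $WS=W_0S+U$. A nonnegative solution with zero diagonal exists. Indeed, after any one row is deleted, $S$ still has rows with the sign patterns $(+,0)$, $(-,0)$, $(\cdot,+)$ and $(\cdot,-)$, and these positively span $\mathbb R^2$.

Here $W_0m=2(W_0x+W_0^2x)$, so $Z$ and $Z^*$ have the same four-dimensional column space. The matrix $Q=n^{-1}Z^{*\top}Z^*$ is positive definite and does not depend on $n$, and its first row is $(1,0,0,0)$. Since $y$ is bounded and the blocks are independent, the law of large numbers gives B4, B5 and B8. The other assumptions, including the variance restrictions of EHJS, hold by construction. Also $\sqrt n\,\Delta\xrightarrow{d}N$, a nondegenerate normal vector whose coordinates $N_1$ and $N_3$ correspond to $\alpha$ and $\rho$.

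Nodes 1–3 satisfy (S), so their contribution obeys (A.4). On nodes 4–5 the error $e_i$ is zero, the row of $D_0$ is $(1,0,0,0)$, and

$$h_i=\frac{w_n\widehat\alpha}{1-\widehat\rho w_n}\xrightarrow{d}-\frac{N_1}{N_3},$$

jointly with $\sqrt n\,\Delta$. The first part of the proof of Theorem 2 does not use the uniform bound, so $\widehat\Gamma\psi=\psi$ and $\widehat\Gamma\xrightarrow{p}I$. Therefore $\sqrt n(\widehat\psi_{\rm G3SLS}-\psi)$ converges in distribution to the solution $T$ of

$$QT-\frac25\,\frac{N_1}{N_3}\,T_1\,(0,0,1,0)^\top=QN.$$

This gives $T_1=N_1$ and $T_3=N_3+\tfrac25(Q^{-1})_{33}N_1^2/N_3$. The latter is not integrable, so it is not normal. ∎
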